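# A Short Proof of Strong Convergence for the Split Common Fixed Point Problem with Countably Many Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Zhang and He for a consistent split common fixed point problem with two countable families of nonexpansive operators. The weights decrease strictly from $1$ to $0$ and have divergent sum, and the step size satisfies $0<\gamma<1/\|A\|^2$. The main step shows directly that the iterates with a constant anchor form a Cauchy sequence, without weak compactness, demiclosedness, or the projection theorem. The step-size range is the one used in the original proof. An example shows that it is sharp, so the bound $2/\|A\|^2$ printed in the original statement must be corrected.

## 1. Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces. The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set that $A$ maps into another, and it can be solved by Byrne's CQ algorithm [2]. Censor and Segal [3] replaced the convex sets by fixed point sets. Zhang and He [4] then allowed countably many nonexpansive operators $U_i$ on $H_1$ and $T_i$ on $H_2$, so that the solution set is

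$$\Omega=\{x\in H_1:\ U_ix=x \text{ and } T_iAx=Ax \text{ for all } i\ge1\}. \tag{1.1}$$

Using the weights of Gu et al. [5], they proposed the algorithm

$$x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\,U_i\bigl(x_n+\gamma A^*(T_i-I)Ax_n\bigr), \tag{1.2}$$

where $f$ is a contraction. Their main result [4, Theorem 3.1] is the strong convergence of (1.2) when $\Omega\neq\emptyset$ and $\alpha_n$ decreases strictly from $\alpha_0=1$ to $0$ with divergent sum. It is printed with $\gamma<2/\|A\|^2$, but its proof and its corollary assume $\gamma<1/\|A\|^2$. We prove it in the latter range. It is false for every value $\gamma\|A\|^2\ge1$; see Remark 3.2.

Algorithm (1.2) descends from the iteration of Halpern [6] and Wittmann [7],

$$y_{n+1}=\alpha_nu+(1-\alpha_n)Ty_n, \tag{1.3}$$

and from its viscosity form [8, 9]. The proof in [4] follows the usual plan for such methods. One constructs the expected limit $w$ by projecting onto the closed convex set $\Omega$, and then uses weak compactness and the demiclosedness principle to prove

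$$\limsup_{n\to\infty}\langle f(w)-w,\,x_n-w\rangle\le0. \tag{1.4}$$

One can shorten the exposition by quoting the theorem of Aoyama et al. [10] (see [11, Theorem 2.5]) together with Suzuki's reduction to constant $f$ [12]. This moves the convergence argument into the quoted theorem, and a hypothesis on weak cluster points must still be verified.

For (1.3), proofs without weak compactness are known, but they need other machinery. Some compare the iterates with Browder's path $z_t=tu+(1-t)Tz_t$ [13], whose convergence is a separate theorem. This is done with Banach limits in [14, 15] and without them in [16–18]. Others use an approximate projection argument obtained by proof mining [19, 20].

The proof below needs neither (1.4) nor an auxiliary path. For a constant anchor $u$, we compare the iterates with *a subsequence of themselves along which the distance to $u$ tends to its lower limit*. One inequality, (3.6), then shows that they are Cauchy, and the same inequality identifies the limit. Beyond elementary Hilbert space facts, only Banach's contraction principle is used without proof.

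We have not seen this comparison in the literature, but its ingredients are known. The function $\phi$ in Step 3 is the one that defines Edelstein's asymptotic center [21]. A recursion like (3.5), centered at a fixed point, is used by Saejung [15], and Halpern [6] deduced the Cauchy property of the path $z_t$ from its distances to the anchor. Step 1 is the standard estimate found in [4, 7], and Step 4 is Suzuki's argument [12].

## 2. Preliminaries

An operator $T$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* with coefficient $\rho\in[0,1)$ if it is $\rho$-Lipschitz. Its fixed points form the closed set $\mathrm{Fix}(T)$. We write $P_\Omega u$ for the point of $\Omega$ nearest to $u$. Its existence and uniqueness will come out of the proof.

If $m=\sum_j\lambda_jv_j$ is a finite convex combination in a Hilbert space, then for every $z$,

$$\|m-z\|^2+\sum_j\lambda_j\|v_j-m\|^2=\sum_j\lambda_j\|v_j-z\|^2. \tag{2.1}$$

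To see this, expand $\|(v_j-m)+(m-z)\|^2$ and use $\sum_j\lambda_j(v_j-m)=0$.

We need two known lemmas, and we prove both.

**Lemma 2.1** (cf. [16]). *Let $a_n\ge0$, let $\{b_n\}$ be a bounded real sequence, and let $t_n\in[0,1]$ with $\sum_nt_n=\infty$. If $a_{n+1}\le(1-t_n)a_n+t_nb_n$ for all $n$, then $\limsup_na_n\le\limsup_nb_n$.*

*Proof.* If $b_n\le b$ for all $n\ge N$, induction gives $a_{n+1}-b\le(a_N-b)\prod_{j=N}^n(1-t_j)$, and the product tends to $0$. □

**Lemma 2.2** (cf. [4, (3.4)]). *Let all $U_i$ and $T_i$ be nonexpansive, let $\Omega\ne\emptyset$, and let $0<\gamma<1/\|A\|^2$. Then the operators $S_i=U_i\circ(I+\gamma A^*(T_i-I)A)$ are nonexpansive, and $\bigcap_i\mathrm{Fix}(S_i)=\Omega$.*

*Proof.* Given $x,y\in H_1$, put $h=x-y$ and $e=(I-T_i)Ax-(I-T_i)Ay$. Nonexpansiveness of $T_i$ gives $\|Ah-e\|\le\|Ah\|$, that is, $\|e\|^2\le2\langle Ah,e\rangle$. Hence

$$\|S_ix-S_iy\|^2\le\|h-\gamma A^*e\|^2\le\|h\|^2-\gamma\bigl(1-\gamma\|A\|^2\bigr)\|e\|^2, \tag{2.2}$$

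so $S_i$ is nonexpansive. Clearly $S_i$ fixes every point of $\Omega$. Conversely, if $S_ix=x$, then (2.2) with $y\in\Omega$ forces $e=0$. Thus $T_iAx=Ax$, and so $U_ix=S_ix=x$. □

## 3. Main Results

**Theorem 3.1.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $U_i:H_1\to H_1$ and $T_i:H_2\to H_2$ $(i\ge1)$ be nonexpansive with $\Omega\neq\emptyset$, and let $f$ be a contraction of $H_1$ with coefficient $\rho$. Assume that $0<\gamma<1/\|A\|^2$, that $1=\alpha_0>\alpha_1>\alpha_2>\cdots$, and that*

(i) $\lim_{n\to\infty}\alpha_n=0$;

(ii) $\sum_{n=1}^\infty\alpha_n=\infty$.

*Then, for every $x_1\in H_1$, the sequence* (1.2) *converges in norm to the unique point $w\in\Omega$ with $w=P_\Omega f(w)$.*

*Proof.* Take $S_i$ as in Lemma 2.2 and put $c_i=\alpha_{i-1}-\alpha_i>0$, so that $\sum_{i=1}^nc_i=1-\alpha_n$. In Steps 1–3 we fix an arbitrary $u\in H_1$ and study the sequence

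$$y_1=u,\qquad y_{n+1}=\alpha_nu+\sum_{i=1}^nc_iS_iy_n. \tag{3.1}$$

*Step 1. The sequence $\{y_n\}$ is bounded, and $d_n=\|y_{n+1}-y_n\|\to0$.*

Fix $p\in\Omega$ and put $R=\|u-p\|$. The closed ball of radius $R$ about $p$ is convex, contains $u$, and is mapped into itself by each $S_i$. It therefore contains all $y_n$ and $S_iy_n$. From

$$y_{n+2}-y_{n+1}=\sum_{i=1}^nc_i(S_iy_{n+1}-S_iy_n)+c_{n+1}(S_{n+1}y_{n+1}-u) \tag{3.2}$$

we get $d_{n+1}\le(1-\alpha_n)d_n+2R(\alpha_n-\alpha_{n+1})$. In terms of $a_n=d_n+2R\alpha_n$, this reads $a_{n+1}\le(1-\alpha_n)a_n+2R\alpha_n^2$. Lemma 2.1 gives $d_n\to0$.

*Step 2. For each $i$, $S_iy_n-y_n\to0$.*

Identity (2.1), applied to the convex combination (3.1), says that for every $z\in H_1$,

$$\begin{aligned}&\|y_{n+1}-z\|^2+\alpha_n\|u-y_{n+1}\|^2+\sum_{i=1}^nc_i\|S_iy_n-y_{n+1}\|^2\\&\qquad=\alpha_n\|u-z\|^2+\sum_{i=1}^nc_i\|S_iy_n-z\|^2.\end{aligned} \tag{3.3}$$

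Take $z=p$. For $n\ge i$ we obtain

$$c_i\|S_iy_n-y_{n+1}\|^2\le\alpha_nR^2+\|y_n-p\|^2-\|y_{n+1}-p\|^2\le\alpha_nR^2+2Rd_n. \tag{3.4}$$

Since $c_i>0$, $\alpha_n\to0$, and $d_n\to0$, the claim follows.

*Step 3. The sequence $\{y_n\}$ is Cauchy, and its limit is $P_\Omega u$.*

Let $\{z_k\}$ be any bounded sequence with $S_iz_k-z_k\to0$ for each $i$, and define

$$\phi(x)=\limsup_{k\to\infty}\|x-z_k\|^2 .$$

Since $\|S_ix-z_k\|\le\|x-z_k\|+\|S_iz_k-z_k\|$, we have $\phi(S_ix)\le\phi(x)$. In (3.3), drop the sum on the left, put $z=z_k$, and take the upper limit in $k$ with $n$ fixed. This gives

$$\phi(y_{n+1})\le(1-\alpha_n)\phi(y_n)+\alpha_n\bigl(\phi(u)-\|u-y_{n+1}\|^2\bigr). \tag{3.5}$$

By Lemma 2.1,

$$\limsup_{n\to\infty}\phi(y_n)\le\limsup_{k\to\infty}\|u-z_k\|^2-\liminf_{n\to\infty}\|u-y_n\|^2. \tag{3.6}$$

By Steps 1 and 2, we may take for $\{z_k\}$ a subsequence of $\{y_n\}$ along which $\|u-y_n\|$ tends to its lower limit. The right side of (3.6) is then zero, so $\phi(y_n)\to0$. The triangle inequality gives $\|y_m-y_n\|\le\phi(y_m)^{1/2}+\phi(y_n)^{1/2}$, and hence $\{y_n\}$ is Cauchy. Its limit $y$ lies in $\Omega$, by Step 2 and Lemma 2.2.

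Now take for $\{z_k\}$ the constant sequence equal to any $q\in\Omega$. Then (3.6) becomes $\|y-q\|^2\le\|u-q\|^2-\|u-y\|^2$. Thus $y$ is the unique point of $\Omega$ nearest to $u$.

*Step 4. The point $w$ exists and is unique, and $x_n\to w$.*

By induction in (3.1), each $y_n$ is a nonexpansive function of $u$, and hence so is the limit $P_\Omega u$. Therefore $P_\Omega f$ is a contraction of $H_1$. It has a unique fixed point $w$, which lies in $\Omega$.

Choose $u=f(w)$, so that $y_n\to w$ by Step 3. Subtracting (3.1) from (1.2) gives

$$\begin{aligned}\|x_{n+1}-y_{n+1}\|&\le\alpha_n\rho\|x_n-w\|+(1-\alpha_n)\|x_n-y_n\|\\&\le\bigl(1-(1-\rho)\alpha_n\bigr)\|x_n-y_n\|+\alpha_n\rho\|y_n-w\|.\end{aligned} \tag{3.7}$$

Lemma 2.1, with $t_n=(1-\rho)\alpha_n$ and $b_n=\rho\|y_n-w\|/(1-\rho)$, yields $x_n-y_n\to0$. Hence $x_n\to w$. □

*Remark 3.2.* The wording of Theorem 3.1 differs from that of [4, Theorem 3.1] in three places.

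(a) The condition $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ is omitted because it holds automatically: the series telescopes.

(b) The step-size bound is the one used in the proof in [4], and it cannot be relaxed. Let $H_1=H_2=\mathbb R$, $A=I$, $f\equiv1$, and $x_1=1$. For any $\gamma\ge1$, the operators $T_i=-I$ and $U_i=(1-2\gamma)^{-1}I$ are nonexpansive, and $\Omega=\{0\}$. However, $S_i=I$ for all $i$, so $x_n=1$ for all $n$.

(c) We make explicit that the strict decrease begins at $\alpha_0=1$, as is needed in [4, (3.13)]. If $\alpha_1=1$, then $U_1$ and $T_1$ have weight zero in (1.2). With the spaces, $A$, $f$, and $x_1$ of (b), take $U_1=0$ and let every other $U_i$ and every $T_i$ be the identity. Again $\Omega=\{0\}$ and $x_n=1$ for all $n$. The choice $\alpha_n=1/n$ in [4, Remark 3.2] should therefore be $\alpha_n=1/(n+1)$.

The larger step-size range is valid when each $T_i$ is *firmly nonexpansive*, that is, when $\|T_ia-T_ib\|^2\le\langle a-b,T_ia-T_ib\rangle$ for all $a,b\in H_2$.

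**Corollary 3.3.** *If every $T_i$ is firmly nonexpansive, then Theorem 3.1 holds for $0<\gamma<2/\|A\|^2$, with its other hypotheses unchanged.*

*Proof.* In the proof of Lemma 2.2 we now have $\|Ah-e\|^2\le\langle Ah,Ah-e\rangle$, that is, $\|e\|^2\le\langle Ah,e\rangle$. So (2.2) holds with $2-\gamma\|A\|^2$ in place of $1-\gamma\|A\|^2$, and the conclusion of the lemma follows as before. The bound on $\gamma$ is used nowhere else. □
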